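\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\EE}{{\mathbf{E}}}
\newcommand{\PP}{{\mathbf{P}}}
\newcommand{\CC}{{\mathbb{C}}}
\newcommand{\KK}{{\mathcal{K}}}
\newcommand{\WW}{{\mathcal{W}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}
\title{Polynomial-Time Community Detection in the\\
Stochastic Block Model with Quantum Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sparse labelled stochastic block models in which each edge carries
a single copy of a quantum state, pure or mixed. Such labels cannot be read
repeatedly, as belief propagation and spectral methods require. We allow any
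fixed number of communities, and assume that the parameters are known and
that all communities have the same mean degree and mean label. We give a
polynomial-time quantum algorithm whose expected overlap with the hidden
communities stays bounded away from zero whenever an explicit parameter
$\tau$ exceeds one. For classical labels, $\tau>1$ is the Kesten--Stigum
condition. For two symmetric communities the condition is optimal: no
measurement succeeds when $\tau\le1$. In that case we also show that
procedures acting on one label at a time fail in a strictly larger range of
degrees, unless the two label states commute.
\end{abstract}

\section{Introduction}

Community detection asks for the hidden classes of a population, given its
pairwise interactions. In the labelled stochastic block model of Heimlicher,
Lelarge and Massouli\'e \cite{HLM}, every interaction comes with a label,
and the basic question is how much these labels are worth. Take two symmetric
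communities, with edge probabilities $a/n$ inside and $b/n$ across, and
corresponding label distributions $\mu$ and $\nu$. The answer conjectured in
\cite{HLM}, and confirmed since, is that detection becomes possible when
\begin{equation}\label{eq:hlm}
\frac12\sum_\ell\frac{(a\mu(\ell)-b\nu(\ell))^2}{a\mu(\ell)+b\nu(\ell)}>1 .
\end{equation}

The algorithms that reach (\ref{eq:hlm}) amplify a correlation of order
$n^{-1/2}$ over about $\log n$ rounds, and they consult the same labels in
every round. Suppose instead that the labels are quantum states, for instance
optical signals exchanged between nodes, or compressed records of classical
data. Reading a label now disturbs it. One can measure each label once and
run a classical algorithm, but this loses information and moves the
threshold. One can instead measure labels jointly along paths, but the
observables of overlapping paths do not commute. It is thus unclear whether
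the information in the labels can be extracted efficiently.

Our main result is that it can. For any fixed number of communities with
equal mean degrees and mean labels, we define a parameter $\tau$ that extends
the left side of (\ref{eq:hlm}). Given the model parameters, we achieve
positive expected overlap in quantum polynomial time whenever $\tau>1$. For
two symmetric communities we prove a matching impossibility result, so that
there is no computational gap, whatever the label states.

The algorithm lets a single quantum particle hop on the graph, and observes
it weakly for a time linear in $n$. The proof never estimates the damage
done to the labels. It uses two facts instead. Conservation of energy keeps
the particle at high energy. Moreover, any state of high energy that can be
reached in the allotted time is correlated with the communities, whatever has
become of the labels.

Section~\ref{sec:model} states the results. Section~\ref{sec:tree} constructs
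an estimator on labelled trees, and Section~\ref{sec:algo} turns it into the
algorithm. Section~\ref{sec:two} proves the impossibility results, and
Section~\ref{sec:end} concludes.

\section{Related Work}

Without labels, the two-community threshold was established in
\cite{MNS1,Mas,MNS2}. Efficient algorithms above the Kesten--Stigum bound for
more communities appear in \cite{BLM,AS}. With classical labels, the negative
half of the conjecture of \cite{HLM} is due to Lelarge, Massouli\'e and Xu
\cite{LMX}, and the positive half to Stephan and Massouli\'e \cite{SM}. Liu,
Mohanty and Raghavendra \cite{LMR} treat general classical models in which
belief propagation is unstable. All these algorithms reuse their data freely.

Estimating two communities from quantum labels is related to decoding a
linear code sent over a channel with quantum outputs. Belief propagation with
quantum messages \cite{Ren} is optimal for pure states on codes with a
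tree-like decomposition \cite{PR}; see \cite{MPRP} for random LDPC codes.
These decoders start from observations of individual bits, which our problem
lacks. Miao \cite{Miao} shows that joint measurements of pure parity records
on a graph with loops beat local ones, in a heralding task. Schmidhuber and
Zlokapa \cite{SZ} obtain quantum speedups for community detection from
classical data. We know of no published algorithm that reaches the detection
threshold with quantum labels.

Several ingredients are borrowed. The quadratic form that defines $\tau$ is
one of the quantum $\chi^2$-divergences of \cite{TKRWV}, and we extract it by
pinching \cite{HP,Hay}. Observing a state while an energy gap protects it goes
back to protective measurement \cite{AAV} and single-copy tomography
\cite{FGH}. Our coupling is also close to gradient-based tomography
\cite{ACGN}. We bound what an algorithm can learn by the polynomial method
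\cite{BBCMW}, and we isolate symmetric subsystems in the spirit of
\cite{CEM}. The impossibility proofs follow the second moment argument of
\cite{BMNN}.

\section{Model description and main results}\label{sec:model}

Each of $n$ nodes has a type $\sigma_u\in\{1,\dots,q\}$, drawn independently
from a distribution $\pi$ with full support. We are given positive
semidefinite $d\times d$ matrices $\rho_{xy}=\rho_{yx}$. Given the types,
pairs of nodes behave independently. A pair with types $x,y$ is an edge with
probability $(\tr\rho_{xy})/n$, and it then carries a quantum system in the
state $\rho_{xy}/\tr\rho_{xy}$. The observer knows the parameters, which do
not depend on $n$. The observer receives the graph and one copy of each label.
Diagonal matrices give the classical labelled model.

We assume throughout that, for some $\lambda>0$ and some state $\omega$,
\begin{equation}\label{eq:bal}
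\sum_y\pi_y\rho_{xy}=\lambda\omega\qquad\text{for all }x .
\end{equation}
This is the usual condition under which a node's own edges say nothing about
its type. Restricting to the support of $\omega$, we may suppose that
$\omega=\sum_i\omega_i\ket i\bra i$ with all $\omega_i>0$. Put
$\eta_{xy}=\rho_{xy}/\lambda-\omega$, and define $q\times q$ matrices $B_{ij}$
by
\[
(B_{ij})_{xy}=\sqrt{\pi_x\pi_y}\,\bra i\eta_{xy}\ket j .
\]
Then $B_{ij}^*=B_{ji}$ and $B_{ij}\sqrt\pi=0$. Our parameter is
\begin{equation}\label{eq:tau}
\tau:=\lambda\|\KK\|,\qquad
\KK(X):=\sum_{i,j}\frac{B_{ij}XB_{ij}^*}{\sqrt{\omega_i\omega_j}} .
\end{equation}
Here $\KK$ is a self-adjoint operator on $q\times q$ matrices with the
Hilbert--Schmidt norm $\|\cdot\|_2$.

\begin{definition}
The overlap of an estimate $\hat\sigma\in\{\pm1\}^n$ is
\[
Q=\max_x\Big|\frac1n\sum_u\hat\sigma_u\big({\bf 1}_{\sigma_u=x}-\pi_x\big)\Big| .
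\]
A procedure achieves reconstruction if $\liminf_n\EE Q>0$.
\end{definition}

As in \cite{AS}, the goal is thus a bipartition that separates some community
from the rest better than chance.

\begin{theorem}\label{th:main}
Assume (\ref{eq:bal}). If $\tau>1$, a polynomial-time quantum algorithm
achieves reconstruction.
\end{theorem}

Consider now two symmetric communities. The types are uniform in $\{\pm1\}$,
and $\rho_{xy}$ is $a\mu$ if $x=y$ and $b\nu$ otherwise, where $a,b>0$ and
$\mu,\nu$ are states. Then $\lambda=(a+b)/2$, $\omega=(a\mu+b\nu)/(a+b)$, and
$\eta_{xy}=xy\,\eta$ with $\eta=(a\mu-b\nu)/(a+b)$. We compare two
quantities:
\[
\tau=\lambda\sum_{i,j}\frac{|\bra i\eta\ket j|^2}{\sqrt{\omega_i\omega_j}},
\qquad
\tau_{\rm loc}:=\lambda\sum_{i,j}\frac{2|\bra i\eta\ket j|^2}{\omega_i+\omega_j}.
\]
If $\mu$ and $\nu$ commute, both equal the left side of (\ref{eq:hlm}).
Otherwise $\tau_{\rm loc}<\tau$. Call a procedure \emph{local} if it consists
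of finitely many measurements with finitely many outcomes, each acting on a
single label. Each measurement may depend on the graph and on all earlier
outcomes, and labels may be revisited.

\begin{theorem}\label{th:two}
Consider two symmetric communities.
\begin{enumerate}
\item If $\tau\le1$, then $\EE Q\to0$ for every measurement.
\item If $\tau_{\rm loc}\le1$, then $\EE Q\to0$ for every local procedure.
\end{enumerate}
\end{theorem}

For an illustration, take the model simulated in \cite{HLM}. There $a=b$, and
a label $y=\pm1$ equals $\sigma_u\sigma_v$ with probability $\frac12+\kappa$,
so that detection requires $4a\kappa^2>1$. If each label is kept with
probability $r$, the condition becomes $4a\kappa^2r>1$. Suppose instead that
each label is stored as the qubit $\sqrt{1-r}\ket0+y\sqrt r\ket1$. Then
\[
\tau=8a\kappa^2\sqrt{r(1-r)},\qquad \tau_{\rm loc}=16a\kappa^2r(1-r).
\]
When $a\kappa^2$ is large, our algorithm therefore tolerates a sampling rate
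of order $(a\kappa^2)^{-2}$. Local procedures need a rate of order at least
$(a\kappa^2)^{-1}$.

\section{Linearized belief propagation on labelled trees}\label{sec:tree}

We first build an observable for a path of $k$ edges. For words
$I,J\in\{1,\dots,d\}^k$, write $\omega_I=\prod_s\omega_{i_s}$ and
$B_{IJ}=B_{i_1j_1}\cdots B_{i_kj_k}$. Set
\[
A=\sum_{I,J:\,\omega_I=\omega_J}\frac{B_{IJ}}{\omega_I}\otimes\ket I\bra J,
\qquad
\KK_k(X)=\sum_{I,J:\,\omega_I=\omega_J}\frac{B_{IJ}XB_{IJ}^*}{\omega_I}.
\]
Thus $A$ is a $q\times q$ matrix whose entries act on the $k$ labels.
Reversing the path replaces $A$ by $A^*$.

\begin{lemma}\label{lem:pinch}
For even $k$, the operator $\KK_k$ is positive semidefinite, and
$\|\KK_k\|\ge(k+1)^{-d^2}\|\KK\|^k$.
\end{lemma}
\begin{proof}
Expand $\KK^{k/2}$ over pairs of words, and group the terms by the ratio
$r=\omega_I/\omega_J$. This gives $\KK^{k/2}=\sum_r\mathcal L_r$ with at most
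$(k+1)^{d^2}$ terms, and $\mathcal L_r^*=\mathcal L_{1/r}$. We have
$\KK_k=\sum_r\mathcal L_r^*\mathcal L_r$. Now apply the Cauchy--Schwarz
inequality to $\|\sum_r\mathcal L_r(X)\|_2^2$.
\end{proof}

Assume $\tau>1$ until the end of Section~\ref{sec:algo}. Fix
$\varepsilon_0>0$ such that $\lambda'=(1-\varepsilon_0)\lambda$ satisfies
$\lambda'\|\KK\|>1$. Then fix an even $k$ such that
\[
g:=(\lambda')^k\|\KK_k\|\ge2 .
\]
Let $H\ne0$ satisfy $\KK_k(H)=\|\KK_k\|H$. Let $\varphi(x)\in\CC^q$ be column
$x$ of $H$, divided by $\sqrt{\pi_x}$. Since $B_{ij}\sqrt\pi=0$, we have
$\sum_x\pi_x\varphi(x)=0$.

Consider a Galton--Watson tree with offspring law $\mathrm{Poi}(\lambda')$,
whose root $o$ has type distributed as $\pi$. A child of a node of type $x$
has type $y$ with probability $\pi_y\tr\rho_{xy}/\lambda$, and the edge is
labelled as in the graph. The expectation of an operator includes its trace
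against the state of the labels. For nodes $u,v$ at distance $km$, let
$A_{uv}$ be the ordered matrix product of the $m$ copies of $A$ along the path
from $u$ to $v$.

\begin{proposition}\label{prop:tree}
Let $\alpha=g^{-m}$. Given the tree and types, let the nodes carry independent
marks $\psi_v\in\CC^q$, each with a law that depends only on the node's type.
Suppose that $\|\psi_v\|\le1$, $\PP(\psi_v\ne0)\le\alpha$ and
$\EE[\psi_v\mid\sigma_v=x]=\alpha\varphi(x)$. Then
$X=\sum_{|v|=km}A_{ov}\psi_v$ satisfies
\[
\EE[X\mid\sigma_o=x]=\varphi(x),\qquad \EE X^*X\le C,
\]
with $C$ independent of $m$. Moreover,
$\alpha\,\EE\sum_{|v|=km}\tr_{\CC^q}(A_{ov}A_{ov}^*)\le q$.
\end{proposition}
\begin{proof}
Take a path of length $k$, and sum over its inner types using (\ref{eq:bal}).
The state of its labels, weighted by the probability of the end types $x,y$,
is
\[
\pi_x\pi_y\,\omega^{\otimes k}
+\sqrt{\pi_x\pi_y}\sum_{I,J}(B_{IJ})_{xy}\ket I\bra J .
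\]
This has two consequences for a node $v$ at depth $k$. First,
\begin{equation}\label{eq:mean}
\EE[A_{ov}\varphi(\sigma_v)\mid\sigma_o=x]=\|\KK_k\|\,\varphi(x).
\end{equation}
Indeed, the first term of the state contributes nothing because $\varphi$ is
centred, and the second gives column $x$ of $\KK_k(H)/\sqrt{\pi_x}$. Second,
given $\sigma_v$ alone, the labels of the path are in the state
$\omega^{\otimes k}$.

Define $X_0=\psi_o/\alpha$ and
$X_{s+1}=g^{-1}\sum_{|v|=k}A_{ov}X_s^{(v)}$, where $X_s^{(v)}$ is computed in
the subtree of $v$. Then $X_m=X$, and (\ref{eq:mean}) gives
$\EE[X_s\mid\sigma_o]=\varphi(\sigma_o)$ by induction.

Let $S_s$ be the matrix with entries $(S_s)_{ab}=\EE[(X_s)_b^*(X_s)_a]$, and
expand $S_{s+1}$ over pairs $v,v'$ at depth $k$. The terms with $v=v'$ add up
to $g^{-2}(\lambda')^k\KK_k(S_s)$. For $v\ne v'$, condition on the first $k$
generations and their types. The two subtrees are then independent, so
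$X_s^{(v)}$ and $X_s^{(v')}$ may be replaced by $\varphi(\sigma_v)$ and
$\varphi(\sigma_{v'})$. These terms add up to at most a constant $C'$. Hence
$\|S_{s+1}\|_2\le\|S_s\|_2/g+C'$. As $\|S_0\|_2\le g^m$, we obtain
$\|S_m\|_2\le1+2C'$.

Finally, the last quantity in the statement equals
$\alpha(\lambda')^{km}\tr\KK_k^m(I)$, which is at most $q$.
\end{proof}

\section{Reconstruction above the threshold}\label{sec:algo}

The algorithm has four steps.
\begin{enumerate}
\item Select disjoint stars with $\Delta$ leaves each, and call their leaves
\emph{ports}. Form an operator $N$ which moves a particle, the \emph{probe},
between ports.
\item Prepare the probe in a state where $N$ is large.
\item Couple the probe weakly to a register, and let the system evolve.
\item Measure the register.
\end{enumerate}
We choose $\Delta$ large, then $m$ large, and then let $n\to\infty$. The
constants $C,c_0,c_1,c_2$ do not depend on $\Delta$, $m$ or $n$. Other
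constants may depend on everything except $n$.

\subsection{Ports and the hopping operator}

Call the first $\lfloor(1-\varepsilon_0)n\rfloor$ nodes the \emph{core}. Fix
rank-one projectors $\Pi_1,\dots,\Pi_{d^2}$ that span the $d\times d$
matrices. For a small $\zeta>0$, choose disjoint sets $W_\ell$ outside the
core, with
\[
|W_\ell|=\big\lfloor\zeta n\big/\,
\PP\big(\mathrm{Poi}(\lambda'\tr\Pi_\ell\omega)=\Delta\big)\big\rfloor .
\]
Measure each label between $W_\ell$ and the core with
$\{\Pi_\ell,I-\Pi_\ell\}$, and keep the edge if the first outcome occurs. Our
\emph{stars} are the components of the resulting bipartite graph that consist
of a centre in some $W_\ell$ and exactly $\Delta$ leaves. Discard fewer than
$\Delta$ of them, those with the largest centres, so that their number is a
multiple of $\Delta$. Let $p$ be the number of ports.

By (\ref{eq:bal}), the limiting Poisson degrees in this bipartite graph do not
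depend on types. The law of large numbers for component counts therefore gives
two facts, in probability. First, the proportion of core nodes that are ports
tends to $d^2\Delta\zeta e^{-\beta\zeta}/(1-\varepsilon_0)$, for some $\beta$
independent of $\zeta$. For large $m$ we can choose a small $\zeta$ that makes
this equal to $\alpha=g^{-m}$. Second, the proportion of ports that have type
$x$ and a centre of type $y$ in $W_\ell$ tends to
\begin{equation}\label{eq:port}
\frac{\pi_x\pi_y}{d^2}
\Big(1+\frac{\tr\Pi_\ell\eta_{xy}}{\tr\Pi_\ell\omega}\Big).
\end{equation}
In particular, the proportion of ports of type $x$ tends to $\pi_x$. From now
on we restrict to the event that these $q$ proportions, and $p/n$, are within
one percent of their limits. This changes our estimates by $o(1)$.

The equation $\KK_k(H)=\|\KK_k\|H$ shows that every coordinate of $\varphi$ is
a linear combination of the functions $x\mapsto\tr\Pi_\ell\eta_{xy}$. So there
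are vectors $h_\ell(y)\in\CC^q$ with $\sum_y\pi_yh_\ell(y)=0$ whose
conditional mean given $x$, under (\ref{eq:port}), is $\varphi(x)$. They do
not depend on $\Delta$ or $m$. Rescale $H$ so that $\|h_\ell(y)\|\le1$. For
the analysis, give each port $u$ the mark $\psi_u=h_\ell(y)$ of its centre,
and give the other nodes the mark $0$. Put
\[
\psi=p^{-1/2}\sum_u\ket u\otimes\psi_u\in\CC^p\otimes\CC^q .
\]
The space $\CC^p\otimes\CC^q$ is that of the probe. For an operator $O$ on the
probe and the labels of the core, write
$\langle O\rangle_\psi=\EE[\psi^*O\psi]$.

Let $P$ be the orthogonal projection of $\CC^p$ onto the vectors that are
constant on each star. Let $P_0$ project onto those which also have sum zero.

\begin{proposition}\label{prop:M}
There is $c_0\in(0,1/4)$ with the following property. For every $\Delta$ and
all large $m$, one can compute from the core graph and the set of ports alone
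a loopless graph $\Gamma$ on the ports, and a Hermitian operator $M=(M_{uv})$
on the probe and the core labels, such that:
\begin{enumerate}
\item the degrees of $\Gamma$ are bounded by a constant $D$;
\item $M_{uv}$ acts on boundedly many labels, and vanishes unless $uv$ is an
edge of $\Gamma$;
\item $\|M\|\le1$, and $N:=P_0MP_0$ satisfies
$\langle N\rangle_\psi\ge4c_0-o(1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Call a port good if its ball of radius $km$ in the core is a tree with at most
$D_0$ nodes. Set $T_{uv}=A_{uv}$ if $u,v$ are good ports at distance $km$, and
$T_{uv}=0$ otherwise. The operator $T$ is Hermitian, and its norm is at most
$D_0\|A\|^m$.

Given the types, the ports and marks are independent of the core graph and its
labels. They are also exchangeable among nodes of the same type. So the
neighbourhood of a random port converges to the tree of
Section~\ref{sec:tree}. In this tree every node other than the root is a port
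independently with probability $\alpha$, and has a mark as in
Proposition~\ref{prop:tree}. Let $n\to\infty$ and then $D_0\to\infty$. By that
proposition and dominated convergence,
$\langle T\rangle_\psi\to\sum_x\pi_x\|\varphi(x)\|^2=\|H\|_2^2$. Likewise,
$\langle T^2\rangle_\psi$ and $\langle\operatorname{diag}T^2\rangle_\psi$ have
limits bounded independently of $\Delta$ and $m$. Here $\operatorname{diag}$
keeps the blocks with $u=v$. Fix $D_0$ so that, for large $n$, the first
quantity is at least $\|H\|_2^2/2$ and the other two are at most $C$.

For $L\ge2$, approximate the truncation at $\pm(L-1)$ by a polynomial $f$, so
that
\[
|f(z)|\le L,\qquad |f(z)-z|\le(1+z^2)/L\qquad\text{for }|z|\le D_0\|A\|^m .
\]
Set $M=(f(T)-\operatorname{diag}f(T))/(2L)$. Let $\Gamma$ join distinct ports
that are linked by a chain of at most $\deg f$ nonzero blocks of $T$. Since
$\operatorname{diag}T=0$,
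\[
2L\,\langle M\rangle_\psi\ge\|H\|_2^2/2-2(1+C)/L .
\]
This is positive for some $L$ independent of $\Delta$ and $m$. Finally, $\psi$
is constant on stars and $p^{-1}\sum_u\psi_u\to0$ in probability. Hence
$\langle N\rangle_\psi=\langle M\rangle_\psi+o(1)$.
\end{proof}

In what follows we purify the state of the core labels, using a purification
that depends only on the types and the core graph. The states of the algorithm
are then vectors, and $\EE$ averages over the classical data.

\subsection{Preparing the probe}

\begin{lemma}\label{lem:prep}
There are $c_1>0$ and a procedure that reports success or failure, whose
unnormalized state $\Psi_0$ on success satisfies
\[
\EE\|\Psi_0\|^2\ge c_1-o(1),\qquad
\langle\Psi_0,N\Psi_0\rangle\ge2c_0\|\Psi_0\|^2-o(1).
\]
Up to a uniform error $o(1)$ in norm, $\Psi_0$ is a polynomial of degree
$o(n)$ in the entries of $P$. Its coefficients do not depend on how the ports
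are grouped into stars.
\end{lemma}
\begin{proof}
Choose a polynomial $\vartheta:[-1,1]\to[0,\pi/4]$ of degree $O(\log n)$ that
is at most $1/n$ below $2c_0$ and at least $\pi/6$ above $3c_0$. A Bernstein
polynomial of a step function will do. Let $\ket\Omega$ be a maximally
entangled state of the probe and a copy of it. Let $U$ rotate a flag qubit by
the angle $\vartheta(N)$. When $U$ is applied to $\ket\Omega\ket0$, the
probability of flag $1$ is given by the following operator on the labels:
\[
Y=\bra\Omega\sin^2\vartheta(N)\ket\Omega\ \ge\ \frac{Y'}{pq},
\qquad Y':=\psi^*\sin^2\vartheta(N)\,\psi .
\]
We have $0\le Y'\le I$. Since $\sin^2\vartheta(z)\ge(z-3c_0)/4$, we also have
$\EE Y'\ge c_0/4-o(1)$. The function $z/(1+z)$ is operator monotone, so
$\EE[pqY(I+pqY)^{-1}]\ge c_0/8-o(1)$. Therefore the spectral projection of
$pqY$ on $[c_0/16,\infty)$ has expectation at least $c_0/16-o(1)$.

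Apply $j$ rounds of amplitude amplification \cite{BBHT}. The two reflections
are about $\ket\Omega\ket0$ and about the flag, so neither acts on the labels.
Success means that the flag is $1$. Each eigenvector of $Y$, with eigenvalue
$\sin^2\theta$ and $\theta\in[0,\pi/4]$, generates the usual planar rotation.
So if $\chi$ is the initial state of the labels, the successful component is
\begin{equation}\label{eq:grover}
\sin\vartheta(N)\big(\ket\Omega\otimes f_j(Y)\chi\big),
\qquad f_j(\sin^2\theta)=\frac{\sin(2j+1)\theta}{\sin\theta}.
\end{equation}
Take $j$ uniform in $\{0,\dots,j_0-1\}$, with $j_0=\lceil n^{2/3}\rceil$. The
mean of $\sin^2(2j+1)\theta$ is
$\frac12-\sin(4j_0\theta)/(4j_0\sin2\theta)$. For large $n$ this is at least
$1/4$ whenever $pq\sin^2\theta\ge c_0/16$. The first claim follows, with
$c_1=c_0/64$.

Since $|f_j|\le2j_0$, the part of (\ref{eq:grover}) on which $N<2c_0$ has norm
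at most $2j_0/n$. This gives the second claim. For the last one, replace each
use of $U$ or $U^*$ by its Taylor polynomial of order $\lceil\log n\rceil$ in
$\vartheta(N)$. The total degree is $O(j_0\log^2n)$.
\end{proof}

\subsection{High energy implies correlation}

The register consists of $p^2$ bosonic modes, with annihilation operators
$a_{uv}$, truncated to at most $p$ bosons in total. Equivalently, it holds up
to $p$ particles in a symmetric state, each with space $\CC^p\otimes\CC^p$. It
starts empty. We couple it to the probe by
\[
G=p^{-1/2}(G_++G_+^*),\qquad G_+=\sum_{u,v}\ket u\bra v\otimes a_{uv}^* .
\]
Before truncation,
$G_+^*G_+=pI+\sum_{u,v,v'}\ket v\bra{v'}\otimes a_{uv'}^*a_{uv}$. The last
term is the sum, over the bosons, of the swap between the probe's position and
the boson's second index. Hence $\|G_+\|^2\le2p$ and $\|G\|\le3$. Put
$\gamma=c_0/6$ and
\[
\Psi_t=e^{-it(N+\gamma G)}\Psi_0 .
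\]
The expectation of $N+\gamma G$ is conserved. So for all $t$,
\begin{equation}\label{eq:energy}
\langle\Psi_t,N\Psi_t\rangle\ge c_0\|\Psi_0\|^2-o(1).
\end{equation}

Let ${\bf 1}_x\in\CC^p$ be the indicator of the ports of type $x$, and let
$w_x=p^{-1/2}P_0{\bf 1}_x$. We write $\bra{w_x}\Psi$ for the contraction of
$w_x$ with the position of the probe.

\begin{proposition}\label{prop:corr}
There is $c_2>0$ such that, for $\Delta$ and then $m$ large enough, there is
$\varepsilon\in(0,1/30]$ with
\[
\sum_x\EE\|\bra{w_x}\Psi_{sp}\|^2\ge c_2-o(1),
\qquad\text{uniformly in }s\in[0,\varepsilon].
\]
\end{proposition}

The idea is that, in time $\varepsilon p$, the system can depend on the
grouping into stars in only a few places. These places are too sparsely
connected to support a state of high energy. Everywhere else, a vector can be
constant on the unknown stars only by being roughly a function of the type. We
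make this precise in two lemmas.

Partition the stars uniformly at random into \emph{cells} of $\Delta$ stars
each. This partition is used only in the analysis, and $\Psi_t$ does not
depend on it. Order the leaves of each star at random, and call each position
in a star a slot. Condition on the types, the core graph, the set of ports,
the centres, their partition into cells, and the type of the port in each
slot. By exchangeability, the ports of each type are then assigned to the
slots of that type by independent uniform bijections.

\begin{lemma}\label{lem:sparse}
There is $\delta\in(0,1)$ such that the following holds with probability
$1-o(1)$. For every set $F$ of at most $\delta p$ cells, there is a set
$\mathsf C_F$ of ports, with at most three in each cell, which meets every
edge of $\Gamma$ between ports of $F$.
\end{lemma}
\begin{proof}
It suffices to show that every such nonempty $F$ contains a cell in which at
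most three ports have a $\Gamma$-neighbour in $F$. We then put those ports in
$\mathsf C_F$, remove the cell, and repeat.

Suppose that a set of $f$ cells violates this. It then contains a set of
$j\ge4f$ ports that induces a subgraph of $\Gamma$ without isolated vertices.
Such a subgraph has at most $j/2$ components. It is specified by one root per
component and a set of neighbours for each vertex, so there are at most
$(2ep/j)^{j/2}2^{Dj}$ choices. Each choice lies in $f$ given cells with
probability at most $(C\Delta^2f/p)^j$. For some constant $K$, the probability
of a violation is thus at most
\[
\sum_{1\le f\le\delta p}(ep/f)^f\sum_{j\ge4f}(Kf/p)^{j/2}.
\]
This is $o(1)$ when $\delta$ is small.
\end{proof}

Now condition also on the set of ports in each cell, and on the number of
rounds in Lemma~\ref{lem:prep}. What remains random is the assignment $\xi_c$
of ports to slots within each cell $c$. The $\xi_c$ are independent, and each
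is uniform among type-preserving assignments. The operator $M$ does not depend
on $\xi=(\xi_c)$. The projection $P$ is block diagonal over cells, and its
block at $c$ depends only on $\xi_c$.

A vector-valued function $\Phi(\xi)$ has an orthogonal (Hoeffding)
decomposition $\Phi=\sum_F\Phi^F$. Here $\Phi^F$ depends only on
$(\xi_c)_{c\in F}$ and has mean zero in each of these variables. The
\emph{degree} of $\Phi$ is the largest $|F|$ with $\Phi^F\ne0$. Let $R$
project $\CC^p$ onto the vectors whose value at a port depends only on its
cell and its type.

\begin{lemma}\label{lem:key}
Assume the conclusion of Lemma~\ref{lem:sparse}. Let $\Phi(\xi)$ be a vector
of the probe, the labels and any further systems. Suppose that $P\Phi=\Phi$,
that $\Phi$ has degree at most $\delta p$, and that $\|\Phi\|\le1$. Then
\[
|\langle\Phi,M\Phi\rangle|\le2\|R\Phi\|+6\Delta^{-1/2}.
\]
Here all norms and inner products include the average over $\xi$.
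\end{lemma}
\begin{proof}
Let $Z$ be the orthogonal projection that averages over $\xi_c$ when the probe
is in cell $c$. It commutes with $R$, and $ZPZ=\bar PZ$ with
$\bar P=\EE_\xi P$.

Within a cell, the diagonal entries of $\bar P$ equal $1/\Delta$. Its
off-diagonal entries have the form $b(\sigma_u,\sigma_v)\ge0$. If a vector $z$
on the cell sums to zero on each type, then
\[
z^*\bar Pz=\sum_u\big(\Delta^{-1}-b(\sigma_u,\sigma_u)\big)|z_u|^2
\le\|z\|^2/\Delta .
\]
Thus $\|Z(I-R)P\|^2\le1/\Delta$, and
\begin{equation}\label{eq:Z}
\|Z\Phi\|\le\|R\Phi\|+\Delta^{-1/2}.
\end{equation}

Next let $\Xi=(I-Z)\Phi$. Its component $\Xi^F$ is the restriction of $\Phi^F$
to probe positions in the cells of $F$. Identify a set of ports with the
coordinate projection onto it. The operator $M$ does not depend on $\xi$, its
diagonal is zero, and $\mathsf C_F$ meets every edge of $\Gamma$ inside $F$.
Hence
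\begin{equation}\label{eq:Xi}
|\langle\Xi,M\Xi\rangle|\le\sum_F|\langle\Xi^F,M\Xi^F\rangle|
\le2\sum_F\|\mathsf C_F\Xi^F\|\,\|\Xi^F\|
\le2\Big(\sum_F\|\mathsf C_F\Xi^F\|^2\Big)^{1/2}.
\end{equation}

Fix $c\in F$, and let $\Phi_{c,F}$ be the restriction of
$\Phi^F+\Phi^{F\setminus c}$ to positions in $c$. It is obtained from the
restriction of $\Phi$ by averaging and centring in variables other than
$\xi_c$. It is therefore still constant on each star of $c$, for every $\xi$.
So any three ports carry at most a fraction $3/\Delta$ of its squared norm.
Using the orthogonality of $\Phi^F$ and $\Phi^{F\setminus c}$, we obtain
\[
\sum_F\|\mathsf C_F\Xi^F\|^2
\le\sum_c\sum_{F\ni c,\,|F|\le\delta p}\|\mathsf C_F\Phi_{c,F}\|^2
\le\frac3\Delta\sum_c\sum_{F\ni c}\|\Phi_{c,F}\|^2
=\frac3\Delta\|\Phi\|^2 .
\]
Finally,
$|\langle\Phi,M\Phi\rangle|\le2\|Z\Phi\|+|\langle\Xi,M\Xi\rangle|$. Together
with (\ref{eq:Z}) and (\ref{eq:Xi}), this proves the lemma.
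\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:corr}]
Take $\varepsilon=\delta/30$, and let $t=sp$ with $s\le\varepsilon$. Since
$\|N+\gamma G\|\le2$, the Taylor polynomial of $e^{-it(N+\gamma G)}$ of order
$\lceil10\varepsilon p\rceil$ has error $e^{-\Omega(n)}$. Each entry of $P$
depends on at most one $\xi_c$. By Lemma~\ref{lem:prep}, the vector
$\Phi=P_0\Psi_t$ is therefore within $o(1)$ of a vector in the range of $P$
with degree at most $20\varepsilon p+o(n)\le\delta p$. Apply
Lemma~\ref{lem:key} to that vector, use (\ref{eq:energy}), and remove the
conditioning. This gives
\begin{equation}\label{eq:R1}
c_0c_1\le2\big(\EE\|R\Phi\|^2\big)^{1/2}+6\Delta^{-1/2}+o(1).
\end{equation}

We now fix everything except the partition into cells. This fixes $\Phi$. Let
$z_{S,x}$ be the sum of the components $\Phi_u$ over the ports $u$ of type $x$
in the star $S$. Then $\sum_{S,x}\|z_{S,x}\|^2\le\Delta$. If $n_{c,x}$ is the
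number of ports of type $x$ in the cell $c$, then
\[
\|R\Phi\|^2=\sum_{c,x:\,n_{c,x}>0}\frac1{n_{c,x}}
\Big\|\sum_{S\in c}z_{S,x}\Big\|^2 .
\]
Call $c$ unbalanced if $n_{c,x}<\pi_x\Delta^2/2$ for some $x$. By Chebyshev's
inequality, a given star lies in an unbalanced cell with probability at most
$C/\Delta$. As $R$ is a projection within each cell, unbalanced cells
contribute at most $C/\Delta$ on average. Two given stars share a cell with
probability at most $\Delta^2/p$. So the other cells contribute on average at
most
\[
\frac C{\Delta^2}\sum_x\Big(\sum_S\|z_{S,x}\|^2
+\frac{\Delta^2}p\Big\|\sum_Sz_{S,x}\Big\|^2\Big)
\le\frac C\Delta+C\sum_x\|\bra{w_x}\Psi_t\|^2 .
\]
Insert these bounds in (\ref{eq:R1}). Since $c_0$, $c_1$ and $C$ do not depend
on $\Delta$ or $m$, the claim follows for large $\Delta$.
\end{proof}

\subsection{Reading the register}

We can now prove Theorem~\ref{th:main}. If the preparation fails, the
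algorithm outputs random signs. All expectations below are restricted to the
event of success.

\paragraph{The register accumulates the signal.}
Let $w$ be one of the vectors $w_x$. It is real, and $\|w\|\le1$. Put
$b=\sum_{u,v}w_uw_va_{uv}$. On states with fewer than $p$ bosons,
\[
[b,N+\gamma G]=\gamma p^{-1/2}\ket w\bra w .
\]
For $t\le\varepsilon p$, the Taylor approximation above shows that the part of
$\Psi_t$ with $p$ bosons is exponentially small. The register starts empty, so
integration over time gives
\[
\|b\Psi_{\varepsilon p}\|
\ge|\langle\Psi_{\varepsilon p},b\Psi_{\varepsilon p}\rangle|
=\gamma\sqrt p\int_0^\varepsilon\|\bra w\Psi_{sp}\|^2\,ds+o(1).
\]
Let $\WW$ be the sum, over the particles of the register, of $\ket w\bra w$
acting on the first index. The operator $b^*b$ is the corresponding sum of
$\ket w\bra w\otimes\ket w\bra w$, so $\WW\ge b^*b$. By
Proposition~\ref{prop:corr} and Jensen's inequality, there is $c_3>0$ such
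that, for every large $n$, some $x$ satisfies
\begin{equation}\label{eq:W}
\EE\,\WW\ge c_3n\qquad\text{at time }\varepsilon p .
\end{equation}
Fix this $x$. The algorithm does not need to know it.

\paragraph{Extracting a symmetric batch.}
At time $\varepsilon p$, measure the number of bosons, write them as separate
particles, and discard their second indices. We are left with at most $p$
particles, each with space $\CC^p$. Their state need not lie in the symmetric
subspace.

Recall that Schur--Weyl duality decomposes $(\CC^p)^{\otimes r}$ as
$\bigoplus_\Lambda V_\Lambda\otimes S_\Lambda$ over Young diagrams $\Lambda$.
The operator $\WW$ acts only on $V_\Lambda$, where it is at most the length
$\Lambda_1$ of the first row. The space $S_\Lambda$ has a basis indexed by
standard tableaux. For a tableau whose first row is $1,\dots,\Lambda_1$, the
first $\Lambda_1$ particles lie in the symmetric subspace.

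One round of extraction measures $\Lambda$, resets $S_\Lambda$ to such a
tableau, and sets the first $\Lambda_1$ particles aside as a batch. This
preserves the expectation of $\WW$, summed over the batch and the remainder.
Perform a constant number $r_0$ of rounds, each on the remainder of the
previous one. The expectation of $\WW$ on the final remainder is at most the
expected size of any one batch. The sizes add up to at most $n$, so this
expectation is at most $n/r_0$. Take $r_0\ge2/c_3$, and keep one batch chosen
uniformly at random. By (\ref{eq:W}), this batch satisfies
$\EE\,\WW\ge c_3n/(2r_0)$.

\paragraph{Measuring and rounding.}
The batch is a state of a definite number $r\le p$ of bosons in $p$ modes.
Let $a_u$ be their annihilation operators. Measure the commuting observables
$a_u+a_u^*$, truncated at occupation $p+2$, and call the outcomes $z_u$. The
truncation does not affect moments of order at most four. The commutation
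relations give
\[
\EE\langle w,z\rangle^2\ge2\,\EE\,\WW,\qquad
\EE\langle w,z\rangle^4\le16(n+2)^2,\qquad \EE\|z\|^2\le3n .
\]
By H\"older's inequality, $\EE|\langle w,z\rangle|$ is at least a constant
times $\sqrt n$. Put $y=P_0z$. This vector sums to zero, and
$\langle{\bf 1}_x,y\rangle=\sqrt p\,\langle w,z\rangle$. So for some $c_4>0$,
\[
\EE\Big|\sum_uy_u({\bf 1}_{\sigma_u=x}-\pi_x)\Big|\ge c_4n .
\]
Truncating every $y_u$ at $\pm L'$ changes the sum by at most $\|z\|^2/L'$.
Take $L'=6/c_4$, and let $y'$ be the truncated vector. Output independent
signs $\hat\sigma_u$, with mean $y'_u/L'$ at ports and mean zero elsewhere. By
Jensen's inequality, $\EE Q\ge c_4/(2L')$ for all large $n$.

\paragraph{Running time.}
The matrices $N$ and $G$ act on polynomially many qubits. Each row has
polynomially many nonzero entries, computable in polynomial time. Evolution
under such a matrix can be simulated in time polynomial in $n$, the duration
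and the inverse error \cite{AT}. This implements Step 3. Together with phase
estimation, it also implements the rotation $U$.

The Schur transform on $r$ particles of dimension $p$ has circuits of size
polynomial in $r$, $p$ and the logarithm of the inverse error \cite{BCH}. To
pass from occupation numbers to particles, apply repeatedly the isometry
$r^{-1/2}\sum_e\ket e\otimes a_e$ on states with $r$ bosons. It prepares a
mode index with amplitudes computed from the occupation numbers, and then
decrements that mode. Its inverse performs the opposite conversion. Finally,
the truncated observables have dimension $p+3$. Every step can therefore be
carried out in polynomial time, with total error $o(1)$. This proves
Theorem~\ref{th:main}.\qed

\section{Phase transition for two symmetric communities}\label{sec:two}

We now prove Theorem~\ref{th:two}. Here $2Q=|n^{-1}\sum_u\sigma_u\hat\sigma_u|$.
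Add one dimension to the label space, to represent the absence of an edge.
Every pair $e=\{u,v\}$ then carries the state $\hat\omega+\sigma_e\hat\eta$,
where $\sigma_e=\sigma_u\sigma_v$ and
\[
\hat\omega=\Big(1-\frac\lambda n\Big)\oplus\frac\lambda n\,\omega,\qquad
\hat\eta=\Big(-\frac\lambda n\tr\eta\Big)\oplus\frac\lambda n\,\eta .
\]
For both claims we will show that
\begin{equation}\label{eq:second}
\big(\EE\,\sigma_u\sigma_v\hat\sigma_u\hat\sigma_v\big)^2
\le\EE\Big[s_us_v\prod_e(1+\kappa_ns_e)\Big],
\qquad0\le\kappa_n\le\frac1n+O(n^{-2}),
\end{equation}
where $s$ is uniform in $\{\pm1\}^n$.

This suffices. Let $\bar s=n^{-1}\sum_us_u$. Averaging (\ref{eq:second}) over
$u,v$ gives $(4\EE Q^2)^2\le C\,\EE[\bar s^2e^{n\bar s^2/2}]$. Stirling's
formula yields $\PP(\bar s=z)\le Cn^{-1/2}e^{-nz^2/2-nz^4/24}$. The last
expectation is therefore $O(n^{-1/4})$.

For the first claim, let $\Sigma=\bigotimes_e\hat\omega$ and
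$\Theta=\EE[\sigma_u\sigma_v\bigotimes_e(\hat\omega+\sigma_e\hat\eta)]$. For
any measurement, the left side of (\ref{eq:second}) is at most
$\|\Theta\|_1^2$. By H\"older's inequality, this is at most
$\tr(\Theta\Sigma^{-1/2}\Theta\Sigma^{-1/2})$. Expand the trace using two
independent copies $\sigma,\sigma'$, and set $s=\sigma\sigma'$. Since
$\tr\hat\eta=0$, we obtain the right side of (\ref{eq:second}) with
\[
\kappa_n=\tr(\hat\eta\,\hat\omega^{-1/2}\hat\eta\,\hat\omega^{-1/2})
=\tau/n+O(n^{-2}).
\]

For the second claim, let $J(\omega,\eta)$ be the supremum of
$\sum_i(\tr E_i\eta)^2/\tr E_i\omega$ over measurements $(E_i)$. We recall the
bound of Braunstein and Caves \cite{BC}. Let the Hermitian matrix $L$ solve
$\eta=(\omega L+L\omega)/2$. Then
$(\tr E_i\eta)^2\le\tr(E_i\omega)\tr(E_iL\omega L)$, so
$J(\omega,\eta)\le\tr\omega L^2$. Applied to a pair of nodes, this gives
\[
\kappa_n:=J(\hat\omega,\hat\eta)\le\tau_{\rm loc}/n+O(n^{-2}).
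\]

Run the local procedure on the state $\Sigma$, counting the observation of the
graph among its measurements. At any moment, let $\omega_e$ and $\eta_e$ be
the images of $\hat\omega$ and $\hat\eta$ under the operations observed so far
on $e$. Divide both by the same number, so that $\tr\omega_e=1$. Put
$\theta_e=\tr\eta_e$ and $J_e=J(\omega_e,\eta_e)\ge\theta_e^2$. A step changes
these values for only one $e$. The process $\theta_e$ is a martingale. The
process $J_e$ is a supermartingale, because two successive measurements form a
measurement.

Given $\sigma$, the likelihood ratio of the outcomes is
$\prod_e(1+\sigma_e\theta_e)$. Define
\[
\mathcal F(\theta)
=\EE_\sigma\Big[\sigma_u\sigma_v\prod_e(1+\sigma_e\theta_e)\Big].
\]
The left side of (\ref{eq:second}) is at most the expectation of
$\mathcal F(\theta)^2$ at the end of the run. Let
$\mathcal V(\theta,J)=\EE\,\mathcal F(\tilde\theta)^2$, where the
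$\tilde\theta_e$ are independent with means $\theta_e$ and second moments
$J_e$. Since $\mathcal F$ is affine in each variable, $\mathcal V$ is affine
in each pair $(\theta_e,J_e)$, and the coefficient of $J_e$ is nonnegative. So
$\mathcal V$ is a supermartingale. By Jensen's inequality it dominates
$\mathcal F(\theta)^2$. Initially $\theta_e=0$ and $J_e=\kappa_n$, and
$\mathcal V$ then equals the right side of (\ref{eq:second}).\qed

\section{Concluding remarks}\label{sec:end}

Under (\ref{eq:bal}), the condition $\tau>1$ permits efficient community
detection even when the labels cannot be copied. For two symmetric communities
it is also necessary. With more communities it is not necessary in general,
since inefficient methods can beat the Kesten--Stigum bound even without
labels \cite{AS,BMNN}.

Our guarantee is a positive expected overlap, and the constant it provides is
very small. We have not shown that the overlap is positive with probability
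tending to one. It also remains open whether the best possible overlap can be
reached in polynomial time.

\end{document}
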